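# A converse Lyapunov theorem for parallel copies of a metric automaton

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control Lyapunov function with a small Lipschitz constant certifies that a metric automaton can be controlled robustly. We ask what kind of robustness forces such a function to exist. Take a finite metric automaton with one absorbing target, reachable from every state, and run many copies in parallel under the Manhattan metric with a shared disturbance bound. Let $\sigma^*$ be the best ratio of time-averaged deviation to disturbance bound that central controllers can guarantee for all numbers of copies and all bounds. We prove that a single copy has a control Lyapunov function with Lipschitz constant at most $(\sigma^*)^2$. The induced memoryless strategy needs no communication, and has average gain at most $(\sigma^*)^2$ and asymptotic peak gain at most $(\sigma^*)^3$. Both exponents are optimal. A polynomial time fixed point algorithm meets these bounds up to absolute constants, and so estimates $\sigma^*$ to within a square. No polynomial time estimate has a smaller exponent unless FPT = W[1]. We also characterize $\sigma^*$ exactly by randomly switched Lyapunov functions.

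## 1. Introduction

Embedded controllers are often deployed in large numbers. The same state machine may be replicated across a chip or installed on every node of a network, and all the copies are then exposed to one source of faults. A designer would like the total deviation from correct behaviour to be proportional to the total disturbance, with a constant that does not grow with the system.

Majumdar, Render and Tabuada [14] formalized this proportionality for *metric automata*, whose states carry a distance. A strategy is $\sigma$-robust if, under disturbances of size $\gamma$, it brings the system within distance $\sigma\gamma$ of its target. Their certificate is a control Lyapunov function. If a $K$-Lipschitz function can always be decreased by the current distance to the target, then the strategy which decreases it is $K$-robust.

For one automaton this certificate can be arbitrarily conservative. However, Lyapunov functions add, so the same certificate covers any number of parallel copies. In this paper we ask whether the converse holds. *If any number of copies can be controlled robustly, must one copy have a good Lyapunov function?*

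The difficulty is that a central controller can do things which no Lyapunov function of one copy describes. For instance, it can hold copies back and then send them through a vulnerable transition together, so that the environment can afford to disturb only a few of them. We determine how much such coordination can achieve for finite automata with a single absorbing target. The benchmark is the optimal time-averaged gain $\sigma^*$ of central controllers, which may use unbounded memory and may depend on the number of copies and on $\gamma$.

First, we prove the converse: there is a control Lyapunov function with Lipschitz constant at most $(\sigma^*)^2$ (Theorem 3.5). The bound does not depend on the size or the geometry of the automaton. The induced strategy has peak gain at most $(\sigma^*)^3$. A polynomial time algorithm meets both bounds up to absolute constants (Theorem 3.6).

Second, we show that both exponents are optimal (Theorem 4.1). The square cannot be avoided by any deterministic controllers which see only their own copy, even if they have clocks, identities and unbounded memory.

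Third, we study $\sigma^*$ itself. It is the infimum of the mean Lipschitz constants of Lyapunov functions that are switched by a Markov chain (Theorem 5.2). Unless FPT = W[1], no polynomial time algorithm returns a number between $\sigma^*$ and $O((\sigma^*)^{2-\varepsilon})$ (Theorem 5.3). Under that hypothesis, the Lyapunov method has the best exponent of all efficient ways to estimate $\sigma^*$.

We close with an application to transient faults.

**Related work.** The converse in [14] associates a Lyapunov function with a nominally winning memoryless strategy, but does not bound its Lipschitz constant in terms of robustness. Converse theorems for input-to-state stability [11, 17], including a recent Lipschitz version [3], establish the existence and regularity of a Lyapunov function for the system assumed stable. On a finite automaton existence is easy and only the constant matters. Moreover, our hypothesis concerns products under arbitrary central control, and our conclusion concerns one factor. Gains of a single finite-state system are studied in [5, 15, 18, 19], and we compare with them in Section 3.

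Bertrand et al. [4] control arbitrarily many copies of an automaton. Their copies all receive the same input, their objective is qualitative, and their adversary has no budget. Our theorem is closer in form to Gozlan's result [9] that concentration of measure in all powers of a space is equivalent to a transport inequality on the space.

Several of our tools come from elsewhere. Pricing a shared budget is the idea of Lagrangian relaxation [2, 21]. Lemma 3.2 combines transport duality with a representation of value functions in the style of Smallwood and Sondik [16]. The iteration in Theorem 3.5 is a capped version of the one for energy games [6]. The hardness proof borrows the testing of a sum modulo a random prime from [12], and the use of expanding graphs to create a gap from [13, 20].

## 2. Preliminaries

An *automaton* $A$ consists of a finite metric space $(Q,d)$ with at least two states, a finite input alphabet $\Sigma$, a nominal transition function $(q,a)\mapsto q^a$, and a target state $o$. We write $h(q)=d(q,o)$ and $h_{\min}=\min_{q\ne o}h(q)$. The following holds throughout.

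**Assumption 2.1.** We have $o^a=o$ for every input $a$, and $o$ is nominally reachable from every state.

A set $F$ of terminal states can be merged into one absorbing state, using the distance $\min\{d(p,q),\,d(p,F)+d(q,F)\}$. This changes neither the Lyapunov functions nor their Lipschitz constants. Our results then apply to the merged automaton.

The *power* $A^k$ has states $Q^k$, inputs $\Sigma^k$, componentwise nominal transitions, and the Manhattan metric $d(x,y)=\sum_i d(x(i),y(i))$. We call its components *copies*. A function $R$ on $Q$ is extended by $R(x)=\sum_iR(x(i))$. In particular, $h(x)$ is the distance from $x$ to $(o,\dots,o)$.

A *strategy* for $A^k$ maps finite sequences of states to $\Sigma^k$. It is *local* if the input of the $i$th copy is a function, possibly depending on $i$, of the history of that copy. A *rule* is a map $S:Q\to\Sigma$, and $S^k$ is the strategy which applies it to every copy.

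For $\gamma>0$, a *$\gamma$-outcome* of a strategy is a sequence $x_0x_1\dots$, with $x_0$ arbitrary, such that
$$e_t:=d(x_t^{a_t},x_{t+1})\le\gamma\quad\text{for all }t,$$
where $a_t$ is the input chosen after $x_0\dots x_t$. Thus the environment may choose any disturbance within the bound, and may divide it among the copies as it likes.

**Definition 2.2.** The *reach gain*, *mean gain* and *peak gain* of a strategy at $\gamma$ are the suprema, over its $\gamma$-outcomes, of
$$\liminf_{t\to\infty}\frac{h(x_t)}\gamma,\qquad \limsup_{n\to\infty}\frac1n\sum_{t<n}\frac{h(x_t)}\gamma,\qquad \limsup_{t\to\infty}\frac{h(x_t)}\gamma,$$
respectively. The *central gain* of $A$ is
$$\sigma^*=\sup_{k\ge1,\ \gamma>0}\ \inf_{\text{strategies for }A^k}\ (\text{mean gain at }\gamma).$$

The three gains are listed in nondecreasing order. The reach gain is at most $\sigma$ exactly when every outcome visits $\{h\le\sigma\gamma\}$ infinitely often. For a nominally winning strategy, this is $\sigma$-robustness in the sense of [14], from every initial state. Requiring strategies to be nominally winning would not change $\sigma^*$, since one can follow a nominally winning rule until the first disturbance.

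Let $\mathcal R$ be the set of functions $R:Q\to\mathbb R_{\ge0}$ with $R(o)=0$. Write $\operatorname{Lip}R$ for the least Lipschitz constant of $R$, and put
$$(DR)(q)=h(q)+\min_{a}R(q^a).$$
A rule is *induced* by $R$ if it attains this minimum at every state. In a step where all copies use such a rule,
$$R(x_{t+1})\le (DR)(x_t)-h(x_t)+e_t\operatorname{Lip}R.\tag{1}$$

**Definition 2.3.** A *control Lyapunov function* is a function $R\in\mathcal R$ with $DR\le R$.

This is the definition of [14] with a linear rate of decrease, normalized to have slope one. Such a function satisfies $R\ge h$, and its induced rules are nominally winning. Summing (1) gives $\sigma^*\le\operatorname{Lip}R$. One control Lyapunov function is the least total of $h$ along a nominal trace to $o$. Hence
$$\sigma^*\le |Q|\max h\,/\min_{p\ne q}d(p,q).\tag{2}$$

We shall often use the envelope
$$R^{[K]}(q)=\max_{p\in Q}\big(R(p)-K\,d(q,p)\big).$$
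It is $K$-Lipschitz and at least $R$. If $R\le Lh$ and $0\le L\le K$, the triangle inequality gives $R^{[K]}\le Lh$.

Two examples explain the definition of $\sigma^*$.

**Example 2.4. [One copy is not enough]** Let $A$ be a chain $q_n\to\dots\to q_1\to o$ with all nonzero distances equal to $1$. One copy has peak gain at most $1$ at every $\gamma$. Yet every control Lyapunov function has $R(q_n)\ge n$, and so $\operatorname{Lip}R\ge n$.

**Example 2.5. [The reach gain is not enough]** Let $Q=\{0,1,n\}\subset\mathbb R$ with $n\ge2$ and $o=0$. State $1$ may wait or move to $n$, and $n$ moves to $0$. Every control Lyapunov function has $R(1)\ge n+1$.

Now let the copies at $1$ move at even steps and wait at odd steps. After an even step at most $\gamma$ copies are at $1$, so after the following odd step $h\le2\gamma$. The reach gain is therefore at most $2$ for all $k$ and $\gamma$.

## 3. Reachability

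We begin with the case in which all copies use one rule. Here the Lyapunov bound is exact, by the usual duality between cycles and potentials (compare [19]).

**Proposition 3.1.** *Let $S$ be a rule, $k\ge|Q|$ and $K\ge0$. Then $S^k$ has reach gain at most $K$ at every $\gamma$ if and only if some $K$-Lipschitz $R\in\mathcal R$ satisfies $R(q^{S(q)})\le R(q)-h(q)$ for all $q$.*

*Proof.* Given $R$, we have $R(x_{t+1})\le R(x_t)-h(x_t)+K\gamma$. Summing shows that even the mean gain is at most $K$.

Conversely, give the edge $(q,p)$ of the complete digraph on $Q$, loops included, the weight $h(q)-Kd(q^{S(q)},p)$. Take a simple cycle, and let $e$ be the sum of $d(q^{S(q)},p)$ over its edges. Place one copy on each of its vertices and the rest at $o$. For any $\gamma>e$ the environment can rotate these copies around the cycle forever. So the total of $h$ on the cycle is at most $Ke$, and no cycle has positive weight.

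Let $R_0(q)$ be the largest weight of a walk from $q$ to $o$, so that $R_0(o)=0$. The envelope $R=R_0^{[K]}$ satisfies
$$R(q^{S(q)})\le R_0(q)-h(q)\le R(q)-h(q).$$
Taking $q=o$ gives $R(o)=0$. Since $R$ strictly decreases along nominal traces of $S$ outside $o$, they all reach $o$, and $R\ge0$. ∎

To treat arbitrary strategies we pass to a continuum of copies. A *population* is a function $\mu:Q\setminus\{o\}\to\mathbb R_{\ge0}$, and we write $\langle\mu,R\rangle=\sum_{q\ne o}\mu(q)R(q)$. The state $o$ serves as an unlimited reservoir. For a rule $S$, the population $S\mu$ is obtained by moving the mass at each $q$ to $q^{S(q)}$.

A *plan* for a population $\nu$ is a function $w:Q\times Q\to\mathbb R_{\ge0}$ with
$$\sum_pw(q,p)=\nu(q)\quad(q\ne o),\qquad \sum_{q,p}w(q,p)\,d(q,p)\le1.$$
Its *result* is the population $p\mapsto\sum_qw(q,p)$. Let $B(\nu)$ be the set of results.

In one step of the *population game*, the controller pays $\langle\mu,h\rangle$ and chooses a rule $S$. The environment then chooses the next population in $B(S\mu)$. The value $V_n$ of the $n$-step game is given by
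$$V_0=0,\qquad U_n(\nu)=\max_{\mu'\in B(\nu)}V_n(\mu'),\qquad V_{n+1}(\mu)=\langle\mu,h\rangle+\min_SU_n(S\mu).$$

**Lemma 3.2.** *There are finite sets $\mathcal E_n\subset\mathcal R\times\mathbb R_{\ge0}$, with $\mathcal E_0=\{(0,0)\}$, such that*
$$U_n(\nu)=\min_{(R,c)\in\mathcal E_n}\big(\langle\nu,R\rangle+c\big),\qquad V_{n+1}(\mu)=\min_{(R,c)\in\mathcal E_n}\big(\langle\mu,DR\rangle+c\big).\tag{3}$$
*For each $(R,c)\in\mathcal E_{n+1}$ there is a probability vector $\theta$ on the elements $(R_j,c_j)$ of $\mathcal E_n$ with*
$$R\ge\sum_j\theta_jDR_j,\qquad c\ge\operatorname{Lip}R+\sum_j\theta_jc_j.\tag{4}$$

*Proof.* The formula for $U_0$ is clear. The formula for $V_{n+1}$ follows from that for $U_n$ by exchanging the two minima.

Given this formula, $U_{n+1}(\nu)$ is the value of a linear program: maximize $z$ over plans for $\nu$ whose result $\mu'$ satisfies $z\le\langle\mu',DR_j\rangle+c_j$ for all $j$. The program is feasible and bounded. Its dual minimizes
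$$\langle\nu,R\rangle+\lambda+\sum_j\theta_jc_j$$
over probability vectors $\theta$, numbers $\lambda\ge0$, and functions $R$ with $R(o)=0$, subject to
$$R(q)+\lambda d(q,p)\ge G(p)\quad\text{for all }q,p\in Q,\qquad\text{where }G=\sum_j\theta_jDR_j.$$
These constraints say that $R\ge G^{[\lambda]}$, and $G^{[\lambda]}\ge G\ge0$. So the dual polyhedron lies in the nonnegative orthant, and the minimum is attained at a vertex. The polyhedron does not depend on $\nu$.

Replacing $R$ by $G^{[\lambda]}$ preserves feasibility and does not increase the objective. We may therefore let $\mathcal E_{n+1}$ consist of the pairs $(G^{[\lambda]},\ \lambda+\sum_j\theta_jc_j)$ arising from the vertices. They satisfy (4). ∎

In particular, each $V_n$ is Lipschitz and nondecreasing. The next lemma transfers lower bounds from the population game to finite powers, where copies in the same state may receive different inputs.

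**Lemma 3.3.** *For all $n$ we have $V_n(0)\le n\sigma^*$. In particular $\sigma^*\ge1$.*

*Proof.* For $x\in Q^k$, let $\mu_x(q)$ be the number of copies at $q$, divided by $\gamma$. We claim that there are constants $C_n$, independent of $k$ and $\gamma$, with the following property. If $x_0$ has at least $n\gamma/h_{\min}$ copies at $o$, then against any strategy the environment can ensure
$$\sum_{t<n}h(x_t)\ge\gamma V_n(\mu_{x_0})-C_n.\tag{5}$$

This is clear for $n=0$. Assume it for $n$, let $x$ have at least $(n+1)\gamma/h_{\min}$ copies at $o$, and let $y$ be its nominal successor under the chosen inputs. For every $R\in\mathcal R$ we have $(DR)(x)\le h(x)+R(y)$. By (3),
$$\gamma V_{n+1}(\mu_x)\le h(x)+\gamma U_n(\mu_y).$$

Take a plan $w$ for $\mu_y$ whose result $\mu'$ attains $U_n(\mu_y)$. For all $q\ne p$, the environment moves $\lfloor\gamma w(q,p)\rfloor$ of the copies that are at $q$ in $y$ to $p$. This costs at most $\gamma$ and removes at most $\gamma/h_{\min}$ copies from $o$. The new state $x'$ satisfies $\|\mu_{x'}-\mu'\|_\infty\le|Q|/\gamma$. Since $V_n$ is Lipschitz, $\gamma V_n(\mu_{x'})$ differs from $\gamma U_n(\mu_y)$ by at most a constant independent of $k$ and $\gamma$. The claim for $n+1$ follows.

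Now fix $n\ge1$ and $\gamma$. Choose $k$ so large that $h(x)\ge\gamma V_n(0)/n$ whenever fewer than $n\gamma/h_{\min}$ copies are at $o$. In such a state, the environment lets one step pass. In any other state, it plays $n$ steps so as to ensure (5). It repeats this forever. Since $V_n$ is nondecreasing, every strategy has mean gain at least $V_n(0)/n-C_n/(n\gamma)$. Letting $\gamma\to\infty$ proves the first assertion.

For the second, the environment can move mass $1/h(q)$ from $o$ to some $q\ne o$ at every step. Hence $V_n(0)\ge n-1$. ∎

The main obstacle is that the environment cannot always afford the disturbances it would like to make. The following lemma shows that this does not matter, provided that every step at which the budget runs out leaves a large potential behind.

**Lemma 3.4.** *Let $L\ge1$, $b>0$, and $R\in\mathcal R$ with $R\le Lh$. Suppose that for every population $\mu$ and rule $S$ there is $\mu'\in B(S\mu)$ with*
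$$\langle\mu',R\rangle\ge\min\{\langle\mu,R\rangle-\langle\mu,h\rangle+b,\ Lb\}.$$
*Then $\sigma^*\ge b$.*

*Proof.* Put $\Psi(\mu)=\min\{\langle\mu,R\rangle,Lb\}$. Since $\langle\mu,h\rangle\ge\Psi(\mu)/L$,
$$\Psi(\mu)-\langle\mu,h\rangle+b\le(1-1/L)\Psi(\mu)+b\le Lb.$$
The left side is also at most $\langle\mu,R\rangle-\langle\mu,h\rangle+b$. So the environment can ensure
$$\Psi(\mu')\ge\Psi(\mu)-\langle\mu,h\rangle+b$$
at every step. As $0\le\Psi\le Lb$, summing gives $V_n(0)\ge nb-Lb$. Now apply Lemma 3.3 and let $n\to\infty$. ∎

We can now prove the main result.

**Theorem 3.5.** *Let $A$ be a finite automaton satisfying Assumption 2.1, and write $\sigma=\sigma^*$. Then $A$ has a control Lyapunov function $R$ with*
$$h\le R\le\sigma h,\qquad \operatorname{Lip}R\le\sigma^2.$$
*Let $S$ be a rule induced by $R$, and put $\rho=1-1/\sigma$. For every $k$, every outcome of $S^k$ satisfies*
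$$\sum_{t<n}h(x_t)\le\sigma h(x_0)+\sigma^2\sum_{t<n}e_t,\tag{6}$$
$$h(x_n)\le\sigma\rho^nh(x_0)+\sigma^2\sum_{t<n}\rho^{\,n-1-t}e_t.\tag{7}$$
*In particular, for all $k$ and $\gamma$, the strategy $S^k$ is $\sigma^2$-robust, has mean gain at most $\sigma^2$, and has peak gain at most $\sigma^3$.*

*Proof.* Fix $L>\sigma$. The map $W\mapsto\min\{Lh,\ D(W^{[L^2]})\}$ is monotone and continuous on $\{W:0\le W\le Lh\}$. Its iterates from $0$ therefore converge to a fixed point
$$W=\min\{Lh,\ D(W^{[L^2]})\},$$
and $W\ge h$ because $L\ge1$. We show that $W<Lh$ outside $o$.

Suppose instead that $W(\bar q)=Lh(\bar q)$ for some $\bar q\ne o$. Let $\mu$ be a population and $S$ a rule. Since $W\le D(W^{[L^2]})$, for each $q\ne o$ there is a state $p_q$ such that
$$W(p_q)\ge W(q)-h(q)+L^2\,d(q^{S(q)},p_q).\tag{8}$$
The cost of redirecting, for every $q$, all the mass that comes from $q$ to $p_q$ is
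$$e=\sum_{q\ne o}\mu(q)\,d(q^{S(q)},p_q).$$

If $e\le1$, the environment does this, and also moves mass $(1-e)/h(\bar q)$ from $o$ to $\bar q$. By (8),
$$\langle\mu',W\rangle\ge\langle\mu,W\rangle-\langle\mu,h\rangle+L^2e+L(1-e)\ge\langle\mu,W\rangle-\langle\mu,h\rangle+L.$$
If $e>1$, it redirects the fraction $1/e$ of each of these masses. By (8) and $W\ge h$,
$$\langle\mu',W\rangle\ge\frac1e\sum_{q\ne o}\mu(q)W(p_q)\ge L^2.$$
Lemma 3.4 with $b=L$ gives $\sigma\ge L$, a contradiction.

Hence $W=D(W^{[L^2]})$. The function $R_L=W^{[L^2]}$ satisfies $DR_L=W\le R_L\le Lh$ and $\operatorname{Lip}R_L\le L^2$. Any limit point of $R_L$ as $L\downarrow\sigma$ is the required $R$.

By (1), $R(x_{t+1})\le R(x_t)-h(x_t)+\sigma^2e_t$. Summing gives (6). Since $h\ge R/\sigma$, we also have $R(x_{t+1})\le\rho R(x_t)+\sigma^2e_t$, which gives (7). The bounds on the gains follow. ∎

The iteration above comes with no bound on its running time. A variant runs in polynomial time and loses only constant factors.

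**Theorem 3.6.** *Given a finite automaton with rational distances satisfying Assumption 2.1, one can compute in polynomial time a number $L\le4\sigma^*$ and a control Lyapunov function $R$ with $R\le Lh$ and $\operatorname{Lip}R\le L^2$. In particular, $\sigma^*\le L^2\le16(\sigma^*)^2$, and the rules induced by $R$ satisfy (6) and (7) with $L$ in place of $\sigma$.*

*Proof.* Fix $L\ge1$. For a reflexive relation $G$ on $Q$, consider the equations
$$W(q)=\min\Big\{Lh(q),\ h(q)+\min_a\max_{p:\,(q^a,p)\in G}W(p)\Big\}.\tag{9}$$
By monotonicity they have a solution with $0\le W\le Lh$, and the iterates of the right side from $Lh$ stay above it. Order the states by increasing $W$. If $W(q)<Lh(q)$, then under an optimal input all the states $p$ in (9) have $W(p)<W(q)$. By induction, the $i$th iterate agrees with $W$ on the first $i$ states. So the solution $W_G$ is unique, is found in $|Q|$ iterations, and increases with $G$.

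Start with $G$ equal to the identity relation. Add all pairs $(q,p)$ with $W_G(p)\ge L^2d(q,p)$, recompute $W_G$, and repeat. After at most $|Q|^2$ rounds we obtain a solution $W$ of (9) for which
$$G=\{(q,p):W(p)\ge L^2d(q,p)\}.$$
There are two cases.

*Case 1: $W<Lh$ outside $o$.* Let $q\ne o$ and let $a$ be optimal in (9). If $(q^a,p)\in G$, then $W(p)\le W(q)-h(q)$. Otherwise $W(p)-L^2d(q^a,p)<0\le W(q)-h(q)$. So $R=W^{[L^2]}$ satisfies $DR\le W\le R$ and has the required bounds.

*Case 2: $W(\bar q)=Lh(\bar q)$ for some $\bar q\ne o$.* Given $\mu$ and $S$, equation (9) provides states $p_q$ with
$$W(p_q)\ge W(q)-h(q)\quad\text{and}\quad W(p_q)\ge L^2d(q^{S(q)},p_q).$$
Define $e$ as in the previous proof. If $e\le1/2$, the environment redirects all the mass and moves mass $1/(2h(\bar q))$ from $o$ to $\bar q$. Then $\langle\mu',W\rangle\ge\langle\mu,W\rangle-\langle\mu,h\rangle+L/2$. Otherwise it redirects the fraction $1/(2e)$, and $\langle\mu',W\rangle\ge L^2/2$. Lemma 3.4 gives $\sigma^*\ge L/2$.

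We try $L=1,2,4,\dots$ until Case 1 occurs. By (2) this takes polynomially many trials, and all numbers have polynomial length. At the end either $L=1$, or Case 2 occurred for $L/2$. In both events $L\le4\sigma^*$. ∎

**Comparison with existing work.** Inequality (6) is a finite-gain estimate of the kind used by Tarraf et al. [19] and Bloem et al. [5]. Inequality (7) adds that the effect of each disturbance decays exponentially, as in input-output dynamical stability [15, 18]. Those works take such estimates as specifications to be verified or enforced. Here they are derived, with explicit constants, from a hypothesis that mentions neither cumulative disturbances nor a rate of decay, and that allows a different controller for every $k$ and $\gamma$.

## 4. Example

We now construct automata $A_m$, for $m\ge2$, on which both exponents of Theorem 3.5 are attained. The inputs are $a$ and $b$. Besides $o$, there are four kinds of state.

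- *Ring states* $(J,j)$, where $J$ is an $m$-element subset of $\{1,\dots,2m\}$ and $0\le j\le2m$. Such a state is *ready* if $j\in J$. Input $a$ at a ready state leads to $g_0$. In all other cases the successor is $(J,\ j+1\bmod(2m+1))$.
- *Gate states* $g_0,\dots,g_{2m}$, with $g_0\to o$ and $g_j\to y_j$ for $j\ge1$.
- *Delay states* $y_1,\dots,y_{2m}$, with $y_j\to y_{j-1}$ for $j\ge2$. At $y_1$, input $b$ waits and input $a$ *releases* the copy to $z$.
- A state $z$, whose successor is $(J_0,0)$ for a fixed $J_0$.

Two distinct states are at distance $1/m$ if both have the form $(J,0)$, at distance $1$ if both are gate states, at distance $m^2$ if one is $z$, and at distance $m$ otherwise. This is an ultrametric, and Assumption 2.1 holds.

**Theorem 4.1.** *The automata $A_m$ have the following properties.*

1. *For all $k$ and $\gamma$, some strategy for $A_m^k$ has peak gain at most $600m$. In particular $\sigma^*\le600m$.*
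2. *Every local strategy for $A_m^m$ has reach gain at least $m^2/2$ at $\gamma=2$.*
3. *For every rule $S$, the strategy $S^m$ has peak gain at least $m^3$ at some $\gamma$.*

*Proof.* (1) Divide time into rounds of $4m+2\le5m$ steps. At every step, release $\lceil4\gamma/m\rceil$ copies from $y_1$, or all of them if there are fewer. At the first step of a round at which at least $36\gamma$ copies are ready, if there is one, *fire*: give input $a$ to all ready copies. All other inputs are $b$.

Call a displacement of one copy by at least $m$ a *jump*. There are at most $\gamma/m$ jumps per step and $5\gamma$ per round. Any other displacement either changes $J$ at position $0$ or changes one gate state to another.

If a round begins with at least $185\gamma$ copies in the ring, then the strategy fires in that round. Otherwise at least $180\gamma$ copies would stay in the ring without a jump. Each makes a complete pass from position $0$ to $2m$, and so is ready at $m$ or more steps. Some step would then have at least $36\gamma$ ready copies.

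Suppose $\gamma<m$, so that there are no jumps. At most $\gamma$ of the copies in a firing can be displaced from $g_0$, so each firing brings at least one copy permanently to $o$. Hence there are finitely many firings. Eventually all copies outside $o$ are in the ring, and there are fewer than $185\gamma$ of them. The peak gain is at most $185m$.

Suppose $\gamma\ge m$. Then at most $5\gamma/m$ copies are released per step, so after the first step $z$ holds at most $6\gamma/m$ copies. From the second round on, at most $30\gamma+5\gamma$ copies enter the ring per round, while a firing removes at least $36\gamma$. So the ring eventually holds at most $220\gamma$ copies at the start of each round, and at most $255\gamma$ at all times. Consequently $g_0$ eventually holds at most $256\gamma$.

It remains to count the copies in $\Lambda=\{g_1,\dots,g_{2m},y_1,\dots,y_{2m}\}$. There is at most one firing per round, so at most $\gamma+5\gamma$ copies enter $\Lambda$ per round. If a round begins with at least $13\gamma$ copies in $\Lambda$, then at least $8\gamma$ of them suffer no jump in the round, and these reach $y_1$ within $2m$ steps. Either all of them are released in the round, or the full quota is released at each of its last $2m+2$ steps. In both cases at least $8\gamma$ copies are released. So $\Lambda$ eventually holds at most $19\gamma$ copies at the start of each round, and at most $25\gamma$ at all times.

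Altogether, eventually $h\le(255+256+25)\gamma m+(6\gamma/m)m^2<600m\gamma$.

(2) Start all $m$ copies at $z$. The environment maintains at most one reserved time for each copy. When a copy arrives at position $0$ at time $t$, the environment chooses its set $J$ so that no time $t+j$ with $j\in J$ is reserved by another copy. This is possible because the others hold at most $m-1$ reservations. Simultaneous arrivals are handled one after another.

Since the strategy is local, the history of the copy and the choice of $J$ determine whether and when it leaves the ring during this pass. The environment reserves that time, if there is one. Thus at most one copy arrives at $g_0$ in any step, and the environment moves it to $g_1$. The cost per step is at most $m\cdot(1/m)+1=2$. No copy ever reaches $o$, so $h(x_t)\ge m^2$ for all $t$.

(3) If some nominal trace of $S$ avoids $o$, the peak gain tends to infinity as $\gamma\to0$. Otherwise $S(y_1)=a$, and from each $(J,0)$ the rule leaves the ring at some position $\varphi(J)\in J$. The image of $\varphi$ meets every $m$-element subset of $\{1,\dots,2m\}$, so it has more than $m$ elements. Choose $J_1,\dots,J_m$ with distinct values $j_i=\varphi(J_i)$.

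Start all copies at $z$. At time $1$, move copy $i$ to $(J_i,0)$. It arrives at $g_0$ at time $j_i+2$ and is moved to $g_{2m+1-j_i}$. No step costs more than $1$. At time $2m+4$ all copies are again at $z$, where $h=m^3$. Repeating this gives peak gain at least $m^3$ at $\gamma=1$. ∎

## 5. Optimal robustness

By Theorem 4.1, the best Lipschitz constant of a control Lyapunov function can be of order $(\sigma^*)^2$. We first describe a larger class of certificates which is exact. We then show that, under a standard complexity assumption, no efficient estimate of $\sigma^*$ improves on the square.

### 5.1. Switched Lyapunov functions

**Definition 5.1.** A *switched control Lyapunov function* consists of a finite irreducible stochastic matrix $P$, whose indices are called *modes*, and functions $R_i\in\mathcal R$ such that
$$R_i\ge\sum_jP_{ij}\,DR_j\quad\text{for every mode }i.$$
Its *cost* is $\sum_i\pi_i\operatorname{Lip}R_i$, where $\pi$ is the stationary distribution of $P$.

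With one mode this is Definition 2.3, and the cost is the Lipschitz constant.

**Theorem 5.2.** *For a finite automaton satisfying Assumption 2.1, $\sigma^*$ is the infimum of the costs of switched control Lyapunov functions.*

*Proof.* Take a switched function of cost $s$. Since $P$ is irreducible, the range of $I-P$ consists of the vectors with $\pi$-mean zero. So there are numbers $c_i$ with
$$c_i+s=\sum_jP_{ij}(\operatorname{Lip}R_j+c_j).$$
Given $k$ and $\gamma$, put $\Phi(x)=\min_i(R_i(x)+\gamma c_i)$. Let $i$ attain the minimum at $x_t$. Averaging over row $i$ of $P$ shows that some mode $j$ satisfies
$$(DR_j)(x_t)+\gamma(\operatorname{Lip}R_j+c_j)\le\Phi(x_t)+\gamma s.$$
Apply a rule induced by $R_j$. By (1), $\Phi(x_{t+1})\le\Phi(x_t)-h(x_t)+\gamma s$. Summing gives $\sigma^*\le s$.

For the converse, fix an integer $u\ge|Q|\max h/h_{\min}$. We claim that
$$D^uR=D^u0\quad\text{for every }R\in\mathcal R.\tag{10}$$
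Indeed, $(D^uR)(q)$ is the minimum of $\sum_{t<u}h(q_t)+R(q_u)$ over nominal traces from $q$. A trace which does not reach $o$ costs at least $uh_{\min}$. A simple trace to $o$ has length at most $u$ and costs no more than this. So the minimum is attained with $q_u=o$, which proves (10).

Let $n$ be large. By (3) and Lemma 3.3, some $(R_n,c_n)\in\mathcal E_n$ has $c_n=V_{n+1}(0)\le(n+1)\sigma^*$. Starting there and following the probability vectors in (4), we obtain a random sequence $(R_j,c_j)\in\mathcal E_j$ for $j=n,n-1,\dots,0$. It satisfies
$$R_j\ge D^j0,\qquad \sum_{j\le n}\mathbb E\operatorname{Lip}R_j\le(n+1)\sigma^*.$$
Hence some $l$ with $n-\sqrt n\le l\le n$ has $\mathbb E\operatorname{Lip}R_l=O(\sqrt n)$, where constants may depend on $A$. Put $\bar R=\mathbb ER_l$. Then $\bar R\ge\mathbb E\,DR_{l-1}$ and $\operatorname{Lip}\bar R=O(\sqrt n)$.

Build a Markov chain as follows. From a root labelled $\bar R$, move to $\mathcal E_{l-1}$ according to the law of $(R_{l-1},c_{l-1})$. Follow the random sequence down to $\mathcal E_u$. Then pass through modes labelled $D^{u-1}\bar R,\dots,D\bar R$, and return to the root. Modes at different levels are distinct, and we keep only those reached with positive probability.

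The chain is irreducible. The inequality of Definition 5.1 holds at level $u$ because $R_u\ge D^u0=D^u\bar R$ by (10), and it holds elsewhere by construction.

Every excursion from the root has length $l$. The functions $D^j\bar R$ with $j<u$ have values $O(\sqrt n)$, and hence Lipschitz constants $O(\sqrt n)$. The cost is therefore at most
$$\frac{(n+1)\sigma^*+O(\sqrt n)}{n-\sqrt n},$$
which tends to $\sigma^*$. ∎

The theorem identifies what coordination provides. Run the stationary chain on shared coins that the environment cannot foresee, and let every copy use a rule induced by the current mode. Taking expectations in (1) and summing bounds the long-run average of $\mathbb E\,h(x_t)$ by $\gamma$ times the cost. In expectation, a common random signal that never observes the system thus comes arbitrarily close to the central gain.

### 5.2. Hardness of approximation

We use two known results. The first is that the following problem is W[1]-hard with parameter $r$ (see [1, 7]): given nonempty sets of integers $X_1,\dots,X_r$, are there $\xi_i\in X_i$ with $\sum_i\xi_i=0$?

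For completeness, here is a reduction from $s$-Clique, which is W[1]-complete [8]. Let the vertices be $1,\dots,n$. Use base $n$, with one digit for each ordered pair $(i,j)$ of distinct indices in $\{1,\dots,s\}$. For each $i$, take the set of numbers having one vertex $v$ in all digits $(i,\cdot)$. For each $i<j$, take the set of numbers having $-u$ in digit $(i,j)$ and $-v$ in digit $(j,i)$, with $u,v$ adjacent. All other digits are zero. Every digit of a sum has absolute value less than $n$, so zero sums correspond to cliques.

The second result is the expander construction of Guruswami, Umans and Vadhan [10], with error parameter $1/2$. For fixed $\alpha>0$ and $2\le H\le\ell$, one can compute in time polynomial in $\ell$ sets $\Gamma(1),\dots,\Gamma(\ell)\subseteq\{1,\dots,M\}$ of size at most $\Delta$, where
$$\Delta=O_\alpha\big((\log\ell)^{2+2/\alpha}\big),\qquad M\le\Delta^2H^{1+\alpha},$$
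such that any $H$ of the sets have a union of size at least $\Delta H/2\ge H/2$.

**Theorem 5.3.** *Fix $C\ge1$ and $0<\varepsilon\le1$. Unless FPT = W[1], no polynomial time algorithm computes a number between $\sigma^*$ and $C(\sigma^*)^{2-\varepsilon}$ for every explicitly given finite automaton with rational distances satisfying Assumption 2.1.*

*Proof.* Let $X_1,\dots,X_r$ be an instance of length $\ell\ge4$. Then $|X_i|\le\ell$, and every nonzero sum $\sum_i\xi_i$ has fewer than $\ell$ prime divisors.

Put $\alpha=\varepsilon/10$ and $H=(r\lceil\log_2\ell\rceil)^c$ for an integer constant $c$. If $H>\ell$, then $\ell$ is bounded by a function of $r$, and we solve the instance directly. Otherwise take the sets $\Gamma$ above. We choose $c$, depending only on $C$ and $\varepsilon$, so large that
$$16r\Delta\le H^\alpha,\qquad H^{3\alpha}>C.$$
Number the elements of each $X_i$, so that $\Gamma(\xi)$ is defined for $\xi\in X_i$. Let $\Pi$ be the set of the first $6\ell H^{r+2}$ primes, and put $T=rM+2$.

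*The automaton.* Besides $o$, there are a waiting state $v$, start states $s_p$ for $p\in\Pi\cup\{1\}$, and lap states
$$(p,i,\xi,u,j,\beta),\qquad p\in\Pi\cup\{1\},\ \ 1\le i\le r,\ \ \xi\in X_i,\ \ u\in\mathbb Z/p,\ \ 1\le j\le M,\ \ \beta\in\{\text{live},\text{dead}\}.$$
The nominal transitions are as follows.

- At $v$, the controller may wait or move to $s_1$.
- At $s_p$, it chooses $\xi\in X_1$ and moves to $(p,1,\xi,\xi\bmod p,1,\text{live})$.
- In a lap state with $j<M$, the counter $j$ increases by one.
- If $j=M$ and $i<r$, the controller chooses $\xi'\in X_{i+1}$ and moves to $(p,i+1,\xi',u+\xi',1,\beta)$.
- If $j=M$ and $i=r$, the successor is $o$ when the state is live and $u=0$, and is $v$ otherwise.

A lap state is a *checkpoint* if $j\in\Gamma(\xi)$. Distinct start states are at distance $1/(3H)$. The live and dead versions of a checkpoint are at distance $1$. All other distinct states are at distance $H$.

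This is an ultrametric, and $h=H$ outside $o$. Assumption 2.1 holds because a nominal lap with modulus $1$ always ends at $o$. Every lap from $v$ takes $T$ steps and contains at most $r\Delta$ checkpoints. Since $(\log\ell)^{O(r)}\le f(r)\ell$ for a computable $f$, the automaton can be built in time $f'(r)\ell^{O(1)}$ for a computable $f'$.

*If there is a solution, then $\sigma^*\le H^{1+3\alpha}$.* Let copies leave $v$ exactly at the times divisible by $T$, and always choose the elements of a fixed solution. The checkpoints of these scheduled laps occur in at most $r\Delta$ residue classes of times modulo $T$.

Consider the copies outside $o$ at a time $t\ge3T$. At most $3T\gamma/H$ of them were displaced by distance $H$ during the last $3T$ steps. Each of the others reached $v$ in that period, began a scheduled lap, and completed it without reaching $o$. The chosen sum is zero for every modulus, so that copy was displaced at a checkpoint of the lap. Such checkpoints occur at no more than $3r\Delta$ times in the period, and at each time at most $\gamma$ copies are displaced in this way. Hence
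$$h(x_t)/\gamma\le3T+3r\Delta H\le12r\Delta^2H^{1+\alpha}\le H^{1+3\alpha}.$$

*If there is no solution, then $\sigma^*\ge H^{2-\alpha}$.* Put $m=H/(16r\Delta)$. We describe a strategy for the environment in the population game started at $0$. After each nominal step it does three things.

- It spreads the mass at $s_1$ evenly over the states $s_p$ with $p\in\Pi$.
- If the total mass at live checkpoints is at most $1/3$, it moves all of that mass to the dead versions. Otherwise it leaves that mass alone, and we call the step *open*.
- It moves mass $1/(3H)$ from $o$ to $v$, or as much of this as keeps the total mass at most $m$.

Each action costs at most $1/3$.

Call the mass in start states at time $t$ *cohort $t$*. It occupies lap states at times $t+1,\dots,t+rM$. Any $rM+1$ consecutive cohorts are present simultaneously, so their total mass is at most $m$. The cohorts occupying lap states at some time in $t+1,\dots,t+rM$ therefore have total mass at most $2m$. Each unit of a cohort meets at most $r\Delta$ checkpoints. So the number of open steps in this interval is at most $6mr\Delta<H/2$.

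The part of cohort $t$ with modulus $p$ follows a single trace, and so chooses a single tuple $(\xi_1,\dots,\xi_r)$. It reaches $o$ only if all its checkpoints fall on open steps and $p$ divides $\sum_i\xi_i$. By expansion, for each $i$, fewer than $H$ elements of $X_i$ have all their checkpoints on open steps of this lap. Thus at most $H^r$ tuples are usable. Each has a nonzero sum, which is divisible by fewer than $\ell$ primes. The fraction of the cohort that reaches $o$ is therefore at most
$$\ell H^r/|\Pi|=1/(6H^2).$$

Only one cohort finishes at each step, so the mass lost per step is at most $m/(6H^2)\le1/(6H)$. The total mass thus grows by at least $1/(6H)$ per step until it reaches $m$, and then stays there. From then on each step costs the controller $Hm$. Lemma 3.3 gives
$$\sigma^*\ge Hm=H^2/(16r\Delta)\ge H^{2-\alpha}.$$

*Conclusion.* If there is a solution, an algorithm as in the statement returns at most
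$$CH^{(1+3\alpha)(2-10\alpha)}\le CH^{2-4\alpha}<H^{2-\alpha}\le H^2/(16r\Delta).$$
If there is none, it returns at least $H^2/(16r\Delta)$. It would therefore solve a W[1]-hard problem in fixed-parameter time. ∎

## 6. Application: Transient faults

Following [14], call a disturbance sequence *$N$-bounded* if any two steps with $e_t>0$ are at least $N$ apart. The central gain yields a fault frequency that can be tolerated, whatever the number of copies and however a fault is distributed among them.

**Proposition 6.1.** *Let $A$, $\sigma$ and $S$ be as in Theorem 3.5, and let $N\ge\sigma$. For all $k$ and $\gamma$, every $\gamma$-outcome of $S^k$ with $N$-bounded disturbances satisfies $\limsup_th(x_t)\le2\sigma^2\gamma$. If also*
$$N>1+\sigma\ln(2\sigma^2\gamma/h_{\min}),$$
*then all copies are simultaneously at $o$ infinitely often.*

*Proof.* Since $N\ge\sigma$, we have $\rho^N\le1/2$. The sum in (7) is thus at most $\gamma/(1-\rho^N)\le2\gamma$, which gives the first assertion.

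If there are finitely many faults, (7) shows that $h(x_t)\to0$, so $h(x_t)=0$ eventually. Otherwise consider the times $t$ with $e_t>0$. The preceding fault occurred no later than $t-N$, so
$$h(x_t)\le\sigma\rho^th(x_0)+2\sigma^2\gamma\exp\big(-(N-1)/\sigma\big).$$
For all large such $t$ this is less than $h_{\min}$, and hence $h(x_t)=0$. ∎

## 7. Discussion

For finite automata with an absorbing target, Lipschitz control Lyapunov functions describe the robustness that survives replication. They do so exactly when all copies use one rule, and to within a square for the mean gain under arbitrary central control. Allowing the function to be switched at random removes the remaining gap.

Some questions remain open. Our copies interact only through their shared disturbance bound, and it would be useful to allow coupled nominal dynamics. The proofs use the absorbing target as a reservoir, so they do not cover general Büchi or parity conditions. Finally, we do not know whether the infimum in Theorem 5.2 is attained, or whether Theorem 5.3 holds under the weaker assumption P ≠ NP.
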